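# Context Blindness Costs Θ(log log B): Trading Dashboard Bits for Reads under Constant Headroom

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that archives and recovers its own context must choose what to set aside, often without knowing how large any block is. We determine what this ignorance costs over trajectories of any length. In our model, a manager with a budget of $B$ tokens sees an overflow flag after each operation and pays one unit per block read. On a request sequence fixed in advance, it is compared with a clairvoyant schedule whose budget is a fixed fraction $\alpha<1$ of $B$. If a dashboard shows $b$ bits about each block's size, the optimal randomized competitive ratio is
$$\Theta\big(1+\max\{0,\ \log\log B-b\}\big).$$
Complete blindness therefore costs a factor $\Theta(\log\log B)$, and $\log\log B-O(1)$ bits per block are necessary and sufficient for a bounded ratio. Two managers attain the bound. One is deterministic, has no additive term, and may insert filler text of a chosen length. The other uses no filler, is randomized, and has an additive term $2^{\mathrm{poly}(B)}$ that does not depend on the trajectory. When log-sizes are instead perceived with Gaussian noise of known standard deviation $\sigma$, the optimal ratio is $\Theta(\log(2+\min\{\sigma,\log B\}))$.

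## 1 Introduction

A tool agent produces more evidence than its context can hold. With a lossless archive, nothing has to be destroyed, but every block that is set aside and needed again costs another tool call. The total depends on which blocks leave. Removing one large tool result frees as much room as removing a thousand short ones, and risks one recovery instead of a thousand.

Existing theory treats this choice in two ways. Caching theory covers whole trajectories but assumes that sizes are known. With constant headroom over the offline optimum, the Landlord algorithm is then within a constant factor of it [2]. Xu, Li and Zhang [1] observe that language agents judge sizes poorly, and supply them through the dashboard of their VISTA system. They prove that too little size information forces needless recoveries. That theorem concerns one overflow caused by one bulky block. It leaves open what blindness costs over a long run, and how much a dashboard must show to remove the cost.

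A long run gives the agent a second source of information. Every read either overflows the context or does not, so the agent can weigh blocks against one another. Weighing costs reads, however, and the free space shifts by an unknown amount whenever a block arrives or leaves. We find the best that can be done under these conditions.

| Size information | Optimal competitive ratio | Source |
|---|---|---|
| Exact sizes | $\Theta(1)$ | [2] |
| None; deterministic manager, no filler | $\Omega(B)$ | Proposition 2 |
| None | $\Theta(\log\log B)$ | Theorem 1 |
| $b$ bits per block | $\Theta(1+[\log\log B-b]_+)$ | Theorem 1 |
| Log-size with Gaussian noise $\sigma$ | $\Theta(\log(2+\min\{\sigma,\log B\}))$ | Corollary 1 |

**Table 1: The price of blindness.** Reads have unit cost, and the benchmark has budget $\lfloor\alpha B\rfloor$ for fixed $\alpha\in(0,1)$. The last three rows allow randomization and hold with or without filler. Without filler, their upper bounds carry an additive term $2^{\mathrm{poly}(B)}$.

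Our contributions are as follows.

- **A lower bound for long trajectories.** We construct instances on which a manager must pay, in reads, for the size information that it was not given. The bound survives randomization, filler and any constant amount of headroom.
- **A matching manager.** Given reference blocks of known size, it weighs new blocks in batches, at an amortized cost logarithmic in the number of plausible size scales. Filler provides such references directly.
- **The same ratio without filler.** By occasionally replaying past requests, a randomized manager learns to use the workload's own blocks as references. This settles the ratio, up to constants, for ordinary unit-cost caching with hidden sizes and constant headroom.

## 2 Methodology

Logarithms are base two unless written $\ln$, and $[x]_+=\max\{x,0\}$.

### 2.1 Problem Setup

Fix integers $2\le h\le B$. An *instance* consists of blocks $p$ with integer sizes $s(p)\in[1,h]$ and a finite sequence of requests $p_1,p_2,\dots$. It is fixed before the run.

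**Definition 1 (Blind manager).** The manager starts with an empty context and receives one request per turn. It may *archive* a visible block, or *read* an invisible block that has been requested in this or an earlier turn. After each operation it sees a *flag*, which is up exactly when the visible size exceeds $B$. Reading is allowed only while the flag is down. A turn must end with the requested block visible and the flag down. The *cost* is the number of reads, including the first read of each block.

The manager remembers block names and the whole history, but it sees no sizes. A manager *with pads* may also read pieces of filler of any chosen integer size. A pad occupies space and costs one read, like any block.

**Dashboards.** A *$b$-bit dashboard* is a map from sizes to $\{0,1\}^b$, designed together with the manager. A block's label is shown when the block is first requested.

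**Benchmark.** A *schedule* $O$ is a sequence of sets $O_t\ni p_t$, each of total size at most $h$, with $O_0=\varnothing$. It reads $p$ at time $t$ if $p\in O_t\setminus O_{t-1}$. Let $\mathrm{OPT}$ be the least number of reads of any schedule, and put
$$\varepsilon=(B-h+1)/B .$$
A manager is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a term that depends only on $B$.

**Depths and hints.** Let $u_j=B2^{-j}$. The *depth* $d(p)$ is the integer $d$ with $u_{d+1}<s(p)\le u_d$. Our managers take all size information as a *hint* $a(p)\in\{0,\dots,\lfloor\log B\rfloor\}$. This is a possibly wrong guess of $d(p)$, fixed before the run. Define
$$\varphi(p)=\frac{2^{[a(p)-d(p)]_+}}{\varepsilon}+\log\big(2+[d(p)-a(p)]_+\big),$$
and let $\Phi(O)$ be the sum of $\varphi(p)$ over all reads of the schedule $O$.

### 2.2 The Ruler Manager

**Definition 2 (Kit).** A kit has a set of *known* blocks, whose sizes are given, and a set $J\subseteq\{0,\dots,\lfloor\log B\rfloor\}$ of depths. For each $j\in J$ it has a supply of *rulers* of one common size $r_j\in(u_{j+1},u_j]$. Whenever the flag is down, each supply must contain an invisible ruler that may be read. The kit *covers* $p$ if $p$ is known, or if $d(p)\in J$ and $s(p)\ge r_{d(p)}$.

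**Levels.** Each block that is not known has a *level* $\ell(p)\in J$, which it keeps while archived. The level starts at the largest element of $J$ that is at most $a(p)$, or at $\min J$ if there is none. It can only increase.

**Units and rent.** Visible blocks are grouped into *units*, each with a weight:

- a known block $p$, of weight $s(p)$;
- a *loose* block of level $\ell$, of weight $u_\ell$;
- a *pair* of blocks of level $\ell$, of weight $u_\ell$.

A new unit receives credit 1. A loose block keeps its credit when its level changes.

When an invisible block $p$ is requested, the manager reads it. While the flag is up, the manager advances a clock $\lambda$, and each unit pays rent from its credit at a rate equal to its weight. Units with no credit are archived one at a time until the flag falls. The block $p$ then becomes a known or loose unit. This is the rent rule of Landlord [2], applied to estimated weights.

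**Shelves.** The loose blocks of level $\ell$ form *shelf* $\ell$. For $j\in J$, let $j^-$ be the previous element of $J$, with $j^-=-1$ for the first. Set
$$k_\ell=\max\{j\in J: j\le 3\ell/2\},\qquad F(k)=\sum_{j\in J,\ j\le k}2^{\,j-j^-}.$$
Shelf $\ell$ is *full* if it holds more than $F(k_\ell)$ blocks. Before ending a turn, the manager weighs full shelves until none remains.

To *test* a block $x$ at depth $j$, archive $x$, read a ruler of depth $j$, and then undo both operations. The block *loses* if the ruler raised the flag.

**Algorithm 1: Weighing shelf $\ell$,** with $k=k_\ell$.

1. **Fill.** For each $j\in J$ with $j\le k$, in increasing order, read rulers of depth $j$ until the flag rises, and archive the last one.
2. **Try pairs.** While the shelf holds two blocks $x,y$, do the following. Archive $x$ and read a ruler of depth $\ell$. If the flag stays down, archive $y$ and read a second such ruler. Then undo these operations. If the flag never rose, make $\{x,y\}$ a pair. Otherwise the block archived last has *lost at depth $\ell$*, and it departs by Step 3.
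3. **Depart.** Let $I=J\cap(\ell,k-2]$.
   - *Jump.* If $I$ is empty, or the loser also loses a test at depth $\max I$, its new level is the least element of $J$ above $\max\{\ell,k-2\}$.
   - *Search.* Otherwise its new level is the least $j\in I$ at which it does not lose, found by doubling search from the start of $I$.
4. **Clean up.** When the loop in Step 2 ends, archive the rulers left by Step 1.

Filling makes the free space small enough for tests to be informative. A shelf waits until it holds enough blocks to pay for the fill. Gaps in $J$ make filling expensive, but they also let a block skip many depths at once.

**Proposition 1 (Rulers suffice).** *There is an absolute integer constant $C_0$ with the following property. If the kit covers every requested block, then every instruction of the ruler manager can be carried out, and its cost is at most $C_0\Phi(O)$ for every schedule $O$.*

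### 2.3 Learning a Kit by Replay

Without pads, rulers must come from the workload, and their sizes are hidden too. The manager keeps a *library* $\Lambda$ of previously requested blocks, initially empty, and entertains every hypothesis $\theta:\Lambda\to\{1,\dots,B\}$ about their sizes. Put
$$L=4C_0B^3,\qquad q=16B(B+1),\qquad K=B^{q(L+1)},\qquad \pi=\frac1{16K\ln K}.$$

**Experts.** A size is *stocked* under $\theta$ if $\theta$ assigns it to at least $B+1$ blocks. The expert $A_\theta$ is the ruler manager with the following kit. Library blocks are known, with sizes $\theta$. The set $J$ consists of the depths of stocked sizes. The rulers of depth $j$ are the library blocks with the least stocked size of that depth.

An expert always starts afresh from an empty context. It *expires* when it is about to make its $(L+1)$-st read, or when it cannot carry out an instruction. Each hypothesis has a score $\omega_\theta$, which is reset to 1 whenever the library is updated.

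**Algorithm 2: One period.**

1. Empty the context. Draw $\theta$ with probability proportional to $\omega_\theta$, and follow $A_\theta$ until it expires. The request on which it expires is the last request of the period.
2. **Replay.** With probability $1/K$, run every expert on this period's requests, and halve the score of each one that expires.
3. **Sample.** Independently, with probability $\pi$, add this period's requested blocks to $\Lambda$. After every $q$-th such addition, empty $\Lambda$.
4. Finish the current turn by emptying the context and reading the requested block.

Replay is possible because the archive is lossless and the flag depends only on the visible set.

### 2.4 Theory: The Ratio Is Proportional to the Missing Bits

The statements and their intuition follow. Appendices A–D contain the proofs.

**Theorem 1 (Bits–reads tradeoff).** *Fix $\alpha\in(0,1)$, and let $h=\lfloor\alpha B\rfloor$ with $B$ sufficiently large. For every integer $b\ge0$, the optimal competitive ratio of a randomized manager with a $b$-bit dashboard is*
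$$\Theta\big(1+[\log\log B-b]_+\big),$$
*with or without pads. The constants depend only on $\alpha$. With pads, a deterministic manager attains this ratio with no additive term.*

**Missing information must be bought with reads.** The lower bound applies to arbitrary side information.

**Theorem 2 (Lower bound).** *Let $B\le ch$ and $\gamma\in(0,1)$, and let $R$ be the least power of two with $R\ge1+8c/\gamma$. Let $v_1>\dots>v_m$, with $m\ge2$, be powers of $R$ in $[1,\sqrt h]$. For arbitrarily large $n$ there is a random instance with $n$ blocks, each of size uniform on $\{v_1,\dots,v_m\}$, such that $\mathrm{OPT}=n$ and the following holds.*

*Let $S$ be the vector of sizes, and let $Y$ be any side information given to the manager in advance, with $(S,Y)$ independent of the manager's random bits. Then every manager, with or without pads, has expected cost at least*
$$\frac13\Big(n\big[(1-\gamma)\log m-3\big]-I(S;Y)\Big).$$

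In this instance each block is requested at geometrically growing ages, and its size determines when the requests stop. Dropping a block too early costs a read. Keeping it for one stage too long wastes about $R$ times its share of the context. A cheap manager therefore predicts the last request of most blocks, and so reveals their sizes. It can have learned them only from $Y$ and from its flags.

**Reads can buy the missing information.** The upper bound allows arbitrary hints.

**Theorem 3 (Upper bound).** *For all $2\le h\le B$ there are managers with the following guarantees, for all hints and every schedule $O$. Here $C$ is an absolute constant.*

1. *With pads, a deterministic manager has cost at most $C\,\Phi(O)$.*
2. *Without pads, a randomized manager has expected cost at most $C\,\Phi(O)+2^{\mathrm{poly}(B)}$.*

A $b$-bit label can confine the depth to about $(\log B)/2^b$ values. The logarithm of this number then bounds the second term of $\varphi$, which gives the upper half of Theorem 1.

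## 3 Analysis

Unless stated otherwise, $h=\lfloor\alpha B\rfloor$ for fixed $\alpha\in(0,1)$, and $B$ is sufficiently large.

**Can noisy perception replace the dashboard?** Xu et al. [1] model an agent's own sense of size as a Gaussian reading of the log-size. Its long-run value can be determined up to constants.

**Corollary 1 (Gaussian perception).** *Suppose that each block comes with one reading $\ln s(p)+\xi_p$, where the $\xi_p$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. With expectation also taken over the noise, the optimal competitive ratio is $\Theta(\log(2+\min\{\sigma,\log B\}))$, with or without pads.*

For fixed $\sigma$ the ratio is bounded. In the one-step problem of [1], the same signal is almost useless when there are many blocks. There is no conflict: our benchmark pays for each block's arrival, and the manager can spread its measurements over those arrivals.

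**Is a fixed eviction rule enough?** Some form of randomization or filler is essential.

**Proposition 2 (Deterministic blindness).** *Every deterministic manager with no dashboard and no pads has competitive ratio $\Omega(B)$.*

This covers every deterministic rule based on recency or frequency. Pads change the answer to $\Theta(\log\log B)$.

**Can other dashboard columns replace size?** Recency cannot, since the managers in Theorem 2 already know the whole history. A budget bar with a constant number of levels changes only the constant, by Remark 1 in Appendix A. Foresight helps little as well, because $Y$ may describe future requests. If $I(S;Y)\le\beta n$, then a bounded ratio requires $\beta\ge(1-\gamma)\log\log B-O(1)$ for every fixed $\gamma>0$.

**Can a larger window replace it?** Let $B=ch$ with $c\ge2$ arbitrary. Theorem 2 with $\gamma=1/2$ allows $m=\Omega(\log h/\log c)$. Without size information, the ratio is therefore at least $\frac16\log(\log h/\log c)-O(1)$. Keeping it bounded requires a polynomially larger window, $B\ge h^{1+\Omega(1)}$.

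## 4 Related Work

**Caching with known sizes.** Unit-cost reads of blocks with different sizes form Irani's fault model [3]. Young [2] shows that Landlord is $B/(B-h+1)$-competitive, which is optimal for deterministic algorithms even with unit sizes [4]. Cao and Irani [5] found the same rule independently. Without headroom, the optimal randomized ratio is $\Theta(\log B)$ [6]. The algorithms of [2, 3, 5, 6] all use sizes.

**Caching with limited information.** Doron-Arad and Naor [7] study paging under a general feasibility function, which their algorithm evaluates for free. Their deterministic ratio is the width of that function, which can be $B$ in our setting. Levy, Touitou and Rosenberg [8] learn unknown fetching costs for pages of equal size. Advice complexity [9] and learning-augmented caching [10] measure the value of information about future requests. Our labels describe only sizes. We know of no published tight bound for hidden sizes with constant headroom.

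**Theory of agent context.** The closest work is [1]. We take from it the overflow feedback, the counting of recoveries by block, and the measurement of a dashboard in bits. Tirmazi et al. [11] relate a single lossy compaction to one-way communication. Chen and Liu [12] treat context management as paging.

**Techniques.** Shelves follow the batching idea of Bentley and Saxe [13], and doubling search is due to Bentley and Yao [14]. Algorithm 2 uses weighted-majority updates [15] with rarely observed losses, as in label-efficient prediction [16]. Blum and Burch [17] combine online algorithms by such updates when every algorithm's cost can be computed. Here those costs depend on hidden sizes, so we obtain them by replay.

## 5 Conclusion

With unit-cost reads and constant headroom, blindness to size has an unbounded but doubly logarithmic price. The optimal ratio is proportional to one plus the number of bits by which each label falls short of $\log\log B$. A dashboard that shows the binary order of magnitude of each block is thus enough for a bounded ratio. Saving more than a constant number of bits from that label makes the ratio grow, however the manager is designed or trained.

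## Appendix A: Proof of Theorem 2

We show that a cheap run yields a short description of $S$. Let $M$ denote the manager's cost. We may assume $\mathbb E M<\infty$.

**Step 1: the instance.** Let $A$ be the power of two with $h/(4m)<A\le h/(2m)$. Since $R\ge16$, we have $\sqrt h\ge v_1\ge R^{m-1}\ge4m$, so $A>\sqrt h\ge v_1$. Hence the delays $D_i=A/v_i$ are positive integers, and $D_{i+1}\ge RD_i$.

Take any $T\ge D_m$ and put $n=mT$. The sequence has $T+D_m$ rounds. In each of the first $T$ rounds, $m$ new blocks with fixed names are born. They receive the classes $1,\dots,m$ by an independent uniformly random permutation.

A block of class $i$ has size $v_i$. If it is born in round $t$, it is requested in rounds
$$t,\quad t+D_1,\quad\dots,\quad t+D_i,$$
and never again. Within a round, requests come in a fixed order of names. Thus
$$H(S)=T\log m!\ge n\log(m/e).$$

Consider the schedule that keeps each block from its first request to its last. It holds at most $D_i+1\le2D_i$ blocks of class $i$ at once, so it uses at most $2mA\le h$ tokens. Therefore $\mathrm{OPT}=n$.

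**Step 2: trials.** For $1\le g<m$, a block born in round $t$ with class at least $g$ has a *trial* $g$. The trial spans rounds $t+D_g,\dots,t+D_{g+1}-1$. It is *terminal* if the class equals $g$. Otherwise the block is requested in round $t+D_{g+1}$.

The trial is *held* if the block is visible at the end of every round it spans, and *dropped* otherwise. The end of a round means the end of the last turn in or before that round.

*There are at most $M$ dropped trials.* A dropped trial that is not terminal forces a new read of its block by the time the next request for it is served. These reads are distinct, and none is a first read. There are at most $n$ terminal trials, and there are $n$ first reads.

*There are at most $\gamma n$ held terminal trials.* Sum the visible size over the ends of all rounds. The sum is at most
$$B(T+D_m)\le2chT<8cAn .$$
A held terminal trial $g$ contributes $v_g(D_{g+1}-D_g)\ge(R-1)A$ to it. Different terminal trials belong to different blocks. So their number is less than $8cn/(R-1)\le\gamma n$.

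**Step 3: the description.** Let $Z$ be the set of held terminal trials. It has at most $\gamma n$ elements, taken from at most $nm$ possible (block, index) pairs. Therefore
$$H(Z)\le\gamma n\log(em/\gamma).$$

A decoder is given $Y$, $Z$ and the manager's random bits $U$. It simulates the run, reading from a bit string $W$ whenever it lacks information.

- After each operation, it reads the flag from $W$.
- At the start of each round, it must decide which of the trials that have just ended were terminal. From the simulation it knows whether each was held. For a held trial it consults $Z$, and for a dropped trial it reads one bit from $W$.

These outcomes determine the requests of the round. At the end the decoder knows every class, and hence $S$. A block with no terminal trial has class $m$.

Every archive operation follows a distinct read, so there are at most $2M$ operations. By Step 2, $|W|\le3M$. The decoder stops by itself after reading exactly $W$. Hence, given $(Y,U,Z)$, the possible strings $W$ form a prefix-free set, and
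$$H(S\mid Y,U,Z)\le\mathbb E|W|\le3\,\mathbb EM .$$

**Step 4: combine.** Since $U$ is independent of $(S,Y)$,
$$n\log(m/e)-I(S;Y)\le H(S\mid Y,U)\le\gamma n\log(em/\gamma)+3\,\mathbb EM .$$
Finally, $\log e+\gamma\log(e/\gamma)\le2\log e<3$. Rearranging proves the theorem. ∎

**Remark 1.** Suppose that the flag is replaced by any reading with $Q$ possible values. Then $|W|\le(1+2\lceil\log Q\rceil)M$, and the theorem holds with $1/(1+2\lceil\log Q\rceil)$ in place of the factor $1/3$.

## Appendix B: Proof of Proposition 1

Write $\Phi=\Phi(O)$. Parts (A) and (B) show that the weights are usable. Part (C) bounds the reads made on demand, and parts (D) and (E) bound the reads made for weighing.

**(A) What weighing establishes.** After the fill stage for depth $j$, the free space is less than $r_j\le u_j$. The stage for depth $j$ therefore starts with free space at most $u_{j^-}$. It uses at most
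$$u_{j^-}/r_j+1\le3\cdot2^{j-j^-}$$
reads. So the whole fill costs at most $3F(k)$ and leaves free space $f<r_k$. Every test and every attempt to pair returns to this state.

If $x$ loses at depth $j$, then replacing $x$ by a ruler caused an overflow, so $s(x)<r_j$. Since $x$ is covered, $d(x)>j$ and $d(x)\in J$. Each departure moves $x$ to the element of $J$ immediately after a depth at which it lost. That element therefore exists and is at most $d(x)$.

The initial level is at most $a(x)$ or equals $\min J\le d(x)$. Thus $\ell(x)\le\max\{a(x),d(x)\}$ at all times. It follows that every block $p$ in a unit of weight $w$ satisfies
$$s(p)\le2^{[a(p)-d(p)]_+}\,w. \tag{1}$$

If $x$ and $y$ become a pair on shelf $\ell$, then $s(x)+s(y)+f\ge2r_\ell$. Since $f<r_k\le r_\ell$,
$$s(x)+s(y)>r_\ell>u_\ell/2. \tag{2}$$

**(B) The total weight is at most $14B$ while rent is charged.** All current units were visible at the end of the previous turn. At that time their total size was at most $B$ and no shelf was full. By (2), known blocks and pairs have total weight at most $2B$.

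Loose blocks have total weight at most $B\sum_{\ell\in J}F(k_\ell)2^{-\ell}$. A nonempty sum of numbers that are each at least 2 is at most their product. Hence
$$F(k_\ell)-F(\ell)\le2^{k_\ell-\ell}\le2^{\ell/2}.$$
The numbers $j^-$ are distinct integers that are at least $-1$, so
$$\sum_{\ell\in J}F(\ell)2^{-\ell}\le\sum_{j\in J}2^{j-j^-}\cdot2^{1-j}=2\sum_{j\in J}2^{-j^-}\le8 .$$
Also $\sum_{\ell\ge0}2^{-\ell/2}<4$. Loose blocks therefore have total weight at most $12B$.

**(C) Reads on demand.** A *stay* of a block begins when it is read on demand, and ends when its unit is archived for lack of credit. Operations made during weighing neither begin nor end a stay. In turn $t$, call a block *stale* if it belongs to a unit but not to $O_t$.

While the clock runs, the visible set consists of the units and $p_t$, and its size is at least $B+1$. Since $p_t\in O_t$ and $O_t$ has size at most $h$, the stale blocks have total size at least $B+1-h=\varepsilon B$. In particular, there is always a unit to charge.

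During one stay, a block $p$ belongs to at most two units, each of which pays at most 1. By (1), the integral of $s(p)\,d\lambda$ over the stay is at most $2\cdot2^{[a(p)-d(p)]_+}$.

A stay begins at a request for $p$, when the schedule holds $p$. If $p$ becomes stale, then the schedule has removed $p$ during this stay. Different stays give different removals, and each removal can be matched to the preceding read of $p$ by the schedule. So the final clock value $\lambda^*$ satisfies
$$\varepsilon B\lambda^*\le2\sum_{\text{reads of }O}2^{[a(p)-d(p)]_+}\le2\varepsilon\Phi .$$

By (B), the total rent is at most $14B\lambda^*\le28\Phi$. Every archived unit has paid 1 and contains at most two blocks, so at most $56\Phi$ stays end. Each requested block has at most one unfinished stay and contributes at least 1 to $\Phi$. There are thus at most $57\Phi$ stays, and as many reads on demand.

**(D) Departures of one block.** Fix $x$, and write $a=a(x)$ and $d=d(x)$. By the choice of the initial level, every later element of $J$ exceeds $a$. By (A), every level reached by a departure lies in $[a+1,d]$. If $d\le a$, there are no departures. Suppose that $d>a$.

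*Searches.* A test at depth $j$ is lost exactly when $r_j>s(x)+f$. This condition is monotone in $j$, so doubling search applies. If the search returns $j$, then $I\cap(\ell,j]\subseteq[a+1,d]$. The search therefore uses $O(\log(2+d-a))$ tests, each costing two reads. Moreover, $j\le k-2$ and $x$ does not lose at $j$, so
$$s(x)\ge r_j-f>u_{j+1}-u_{j+2}=u_{j+2}.$$
This gives $d\le j+1$, and at most one more departure can follow. In particular, $x$ undergoes at most two searches in the whole run.

*Jumps.* A jump from level $\ell$ reaches a level at least $k_\ell-1$. After two further jumps the level exceeds $k_\ell$, and hence exceeds $3\ell/2$. The number of departures of $x$ is therefore
$$O\Big(1+\log\frac{d}{a+1}\Big)=O\big(\log(2+d-a)\big).$$

Every requested block is read at least once by $O$. Summing over blocks, the number of departures and the total cost of searches are both $O(\Phi)$.

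**(E) Reads for weighing.** A full shelf has more than $F(k_\ell)$ blocks, and weighing it leaves at most one. So at least $F(k_\ell)$ blocks are paired or depart, and we charge three reads of the fill to each. Apart from searches, each iteration of Step 2 costs $O(1)$ reads and produces a pair or a departure.

A block is paired at most once per stay. By (C) and (D), weighing costs $O(\Phi)$ in total. The same counts show that weighing terminates. ∎

## Appendix C: Proof of Theorem 3

**(A) With pads.** Take $J=\{0,\dots,\lfloor\log B\rfloor\}$ and no known blocks. Use pads of size $r_j=\lfloor u_{j+1}\rfloor+1$ as rulers. This is the least integer size of depth $j$, so every block is covered. Proposition 1 gives the first claim.

**(B) The cost of a period.** Now consider Algorithm 2. Whatever its hypothesis, an expert reads only while the flag is down, and ends its turns legally until it expires. The combined manager is therefore legal.

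A period requests at most $L+1$ distinct blocks. Hence $|\Lambda|\le q(L+1)$, and there are at most $K$ hypotheses. Steps 1 and 4 cost at most $L+1$ reads. Step 2 costs at most $KL$ reads and is performed with probability $1/K$. If $N$ is the number of periods,
$$\mathbb E[\text{cost}]\le(2L+1)\,\mathbb EN. \tag{3}$$
Here and below, expectations add over periods because $N$ is bounded and the past determines whether a period starts. If the sequence ends during a period, we perform Steps 2 and 3 for that period in the analysis only.

**(C) The true hypothesis fails often.** Condition on the history before a period. Let $\tau_\theta$ be the index of the request on which $A_\theta$ would expire, with $\tau_\theta=\infty$ if it never would. These numbers are fixed, because the instance and the hints are fixed.

If $\theta$ is drawn, say that $\theta'$ *fails* when $\tau_{\theta'}\le\tau_\theta$. A replay halves exactly the scores of the failing hypotheses. For an unfinished last period, we use this as the definition of the update.

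Let $\mu$ be the fraction of the total score that fails. If $\theta$ and $\theta'$ are independent draws, symmetry gives
$$\mathbb E\mu=\Pr[\tau_{\theta'}\le\tau_\theta]\ge\tfrac12 .$$

Let $\theta^*$ be the true size map on the current library, and put
$$\Psi=\ln\Big(\sum_\theta\omega_\theta\Big/\omega_{\theta^*}\Big)\ge0 .$$
Initially $\Psi=0$. A replay changes $\Psi$ by at most $-\mu/2+\mathbf 1[\theta^*\text{ fails}]$. A library update raises it by at most $\ln K$. Let $X$ count the periods in which $\theta^*$ fails. Then
$$0\le\frac1K\Big(\mathbb EX-\frac14\,\mathbb EN\Big)+\pi\ln K\cdot\mathbb EN .$$
By the choice of $\pi$,
$$\mathbb EX\ge\tfrac3{16}\,\mathbb EN. \tag{4}$$

**(D) Few periods lack a suitable ruler.** Call a period *dirty* if it requests a block outside $\Lambda$ whose true size is not stocked under $\theta^*$. Let $V$ count the dirty periods. Consider the quantity
$$\sum_{v=1}^{B}\min\big\{B+1,\ |\{p\in\Lambda:s(p)=v\}|\big\}.$$
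It is at most $B(B+1)$, and it increases when a dirty period is sampled. So at most $B(B+1)$ dirty periods are sampled in each cycle of $q$ additions.

The sampling coin is independent of whether the period is dirty. Hence
$$\pi\,\mathbb EV\le B(B+1)\Big(1+\frac{\pi\,\mathbb EN}{q}\Big).$$
By the choice of $q$,
$$\mathbb EV\le\frac{B(B+1)}{\pi}+\frac1{16}\,\mathbb EN. \tag{5}$$

**(E) The remaining failures are paid for by the schedule.** Consider a period $P$ that is neither dirty nor last, and in which $\theta^*$ fails.

The kit of $\theta^*$ covers every request in $P$. Its supplies are valid too, since each has at least $B+1$ blocks and at most $B$ blocks are visible while the flag is down. By Proposition 1, $A_{\theta^*}$ can carry out every instruction. It therefore expired because it needed more than $L$ reads.

Let $\Phi_P$ be the part of $\Phi(O)$ due to reads during $P$. Restrict $O$ to $P$, starting from the empty set. This adds at most $B$ initial reads. Each has $\varphi\le2B^2$, because $1/\varepsilon\le B$ and $2^{[a-d]_+}\le B$. Proposition 1 now gives
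$$4C_0B^3=L<C_0(\Phi_P+2B^3),$$
so $\Phi_P>2B^3$. The periods are disjoint, and thus
$$X\le V+1+\frac{\Phi(O)}{2B^3}.$$

Combining this with (4) and (5),
$$\frac18\,\mathbb EN\le\frac{B(B+1)}{\pi}+1+\frac{\Phi(O)}{2B^3}.$$
Substitute into (3). Since $L=4C_0B^3$ and $1/\pi=2^{\mathrm{poly}(B)}$, the expected cost is $O(\Phi(O))+2^{\mathrm{poly}(B)}$. ∎

## Appendix D: Proofs of Theorem 1, Corollary 1 and Proposition 2

Here $h=\lfloor\alpha B\rfloor$, so $1/\varepsilon\le1/(1-\alpha)$ and $B\le ch$ for $c=2/\alpha$. We apply Theorem 2 with $\gamma=1/2$. The number of powers of $R$ in $[1,\sqrt h]$ is then $m_0=\Theta(\log B)$.

Since $n$ can be arbitrarily large, additive terms do not affect the resulting bounds on the ratio. Every ratio is also at least 1, as a sequence of distinct blocks shows.

**Proof of Theorem 1.** For the lower bound, fix the dashboard. At least $m=\lceil m_0/2^b\rceil$ of the $m_0$ available sizes have the same label. If $m\ge2$, use these sizes in Theorem 2. The labels are then constant, so $I(S;Y)=0$, and the ratio is at least
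$$\tfrac16\log m-1\ge\tfrac16(\log\log B-b)-O(1).$$
If $m=1$, then $\log\log B-b\le O(1)$. Together with the bound of 1, this proves the lower bound in both cases.

For the upper bound, divide the depths into at most $2^b$ intervals, each containing at most $D=\lceil(\lfloor\log B\rfloor+1)/2^b\rceil$ depths. Let the label name the block's interval, and let $a(p)$ be the least depth in it. Then $0\le d(p)-a(p)<D$, so
$$\varphi(p)\le1/\varepsilon+\log(1+D)=O\big(1+[\log\log B-b]_+\big).$$
Apply Theorem 3 to an optimal schedule. ∎

**Proof of Corollary 1.** For the lower bound, let $m=\min\{m_0,\lfloor\sigma/\ln R\rfloor\}$. If $m<2$, the bound of 1 suffices. Otherwise use the sizes $1,R,\dots,R^{m-1}$. Their natural logarithms lie in an interval of length at most $\sigma$, so each log-size has variance at most $\sigma^2/4$.

The noise is independent across blocks. The capacity bound for the Gaussian channel therefore gives
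$$I(S;Y)\le\tfrac n2\log(1+\tfrac14)\le n .$$
By Theorem 2, the ratio is at least $\frac16\log m-\frac43$.

For the upper bound, the manager computes $z=\log(B/s(p))-\xi_p/\ln2$ from its reading. It takes $a(p)=\lfloor z-\sigma^2\rfloor$, clipped to the range of hints. Since $z<d(p)+1-\xi_p/\ln 2$,
$$\mathbb E\,2^{[a(p)-d(p)]_+}\le1+2\cdot2^{-\sigma^2}\,\mathbb E\,e^{-\xi_p}=1+2e^{\sigma^2(1/2-\ln2)}\le3 .$$
In the other direction,
$$[d(p)-a(p)]_+\le\min\{\log B,\ 1+\sigma^2+|\xi_p|/\ln2\}.$$
Jensen's inequality gives $\mathbb E\varphi(p)=O(\log(2+\min\{\sigma,\log B\}))$. An optimal schedule can be chosen independently of the noise. Apply Theorem 3 conditionally on the noise, and average. ∎

**Proof of Proposition 2.** Let $N=\lfloor h/2\rfloor$ and $g=\lceil(B+1-N)/N\rceil=O(1)$. Use $N$ blocks of size 1 and $g$ *large* blocks, with sizes in $[1,N]$ that sum to $B+1-N$.

The flag is up exactly when all $N+g$ blocks are visible. The manager's behavior therefore does not depend on which blocks are large. In each of $T$ turns, request an invisible block. This costs the manager at least $T$. Then declare the $g$ least requested blocks to be the large ones.

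A schedule can keep all unit blocks and hold one large block at a time, using at most $2N\le h$ tokens. Its cost is at most $N+Tg/(N+g)$. Letting $T\to\infty$ gives a ratio of at least $(N+g)/g=\Omega(B)$. ∎

## Appendix E: Limitations

The model counts reads, not tokens. It does not charge for handles, labels or the manager's private memory, and it does not allow several blocks to be recovered in one read. The guarantee for the randomized manager needs requests that do not depend on its random choices.

The manager without pads takes exponential time, and its additive term is exponential in a polynomial of $B$. It establishes the competitive ratio but is not a practical method. Whether the additive term can be made polynomial remains open.

Theorem 1 assumes constant headroom. Theorem 3 holds for every $h\le B$, but we do not determine the randomized ratio as $h/B\to1$. The constants in Theorem 2 are too weak to give numerical guidance at present context lengths. We report no experiments, and make no claim that language models carry out these strategies unaided.
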